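# Stochastic Optimal Control Matching by Itô's Product Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic Optimal Control Matching (SOCM) learns a feedback control by regressing it on a random vector field that depends on a family of reparameterization matrices. The main theorem of Domingo-Enrich, Han, Amos, Bruna and Chen says that the loss has a unique optimum $(u^*,M^*)$, with $u^*$ the optimal control. We give a short proof. Once the importance weight is absorbed into the measure, Itô's product rule shows that the regression target equals $u^*$ plus a stochastic integral. The Itô isometry then identifies $u^*$, and completing a square identifies $M^*$. The proof needs neither the path-integral formula nor the path-wise reparameterization trick.

## 1 Introduction

Many problems in rare-event simulation, sampling and generative modeling ask how to steer a diffusion at minimal cost. In high dimension, the control is usually a neural network trained on simulated trajectories. One then needs to know that minimizing the training loss produces the optimal control.

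Domingo-Enrich et al. (2023) proposed a least-squares loss for this purpose, and their Theorem 1 is the corresponding guarantee. Their proof writes the optimal control as the logarithmic gradient of an expectation over paths. It then computes this gradient by perturbing the paths.

We start instead from the regression target, and observe that it is an exact differential up to a martingale term. This note contributes the following:

- An almost sure identity for the difference between the target and the optimal control (Proposition 1). It takes one change of measure and Itô's formula. No expectation or stochastic integral is differentiated in a parameter.
- A proof of the SOCM theorem from this identity. It includes the existence and uniqueness of $M^*$, which the original paper asserts but does not prove.
- A formula for $M^*$ in terms of one $d\times d$ Riccati equation (Theorem 2).

## 2 Framework

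### 2.1 Setup and Preliminaries

Let $B$ be a $d$-dimensional Brownian motion on $(\Omega,\mathcal F,(\mathcal F_t),\mathbb P)$, and let $\lambda>0$. The control problem is
$$
\min_{u\in\mathcal U}\ \mathbb E\Big[\int_0^T\big(\tfrac12\|u\|^2+f\big)(X^u_t,t)\,dt+g(X^u_T)\Big],
$$
$$
dX^u_t=(b+\sigma u)(X^u_t,t)\,dt+\sqrt\lambda\,\sigma(t)\,dB_t,\qquad X^u_0\sim p_0 .
$$
The standing assumptions are listed in Appendix A.

**Notation.** Fix an arbitrary control $v\in\mathcal U$ and put $X=X^v$. For a function $\varphi(x,s)$ we write $\varphi_s=\varphi(X_s,s)$. Gradients act on $x$, with $(\nabla b)_{ij}=\partial_ib_j$, and a dot means $\partial_s$. Matrices carry the Frobenius norm, and $a=\sigma\sigma^\top$.

**Value function and optimal control.** The value function $V$ solves the Hamilton–Jacobi–Bellman equation
$$
\partial_tV+\tfrac\lambda2\operatorname{tr}(a\nabla^2V)+\langle b,\nabla V\rangle-\tfrac12\|\sigma^\top\nabla V\|^2+f=0,\qquad V(\cdot,T)=g. \tag{1}
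$$
The optimal control, the optimal drift and its Jacobian are
$$
u^*=-\sigma^\top\nabla V,\qquad \beta=b+\sigma u^*,\qquad A=\nabla\beta=\nabla b-(\nabla^2V)\,a .
$$

**The importance weight as a change of measure.** Define
$$
\alpha=\exp\Big(-\frac1\lambda\int_0^T\big(f_s+\tfrac12\|v_s\|^2\big)\,ds-\frac1\lambda g(X_T)-\frac1{\sqrt\lambda}\int_0^T\langle v_s,dB_s\rangle\Big).
$$
Let $Z=\mathbb E[\alpha]$ and $d\mathbb Q=Z^{-1}\alpha\,d\mathbb P$. The measures $\mathbb P$ and $\mathbb Q$ are equivalent, so they have the same null sets and the same stochastic integrals. We use two classical facts, both proved in Appendix B.

**Lemma 1 (Optimal dynamics).** *Under $\mathbb Q$, the process $W_s=B_s-\lambda^{-1/2}\int_0^s(u^*_r-v_r)\,dr$ is an $(\mathcal F_s)$-Brownian motion, and*
$$
dX_s=\beta_s\,ds+\sqrt\lambda\,\sigma_s\,dW_s .
$$
*For $t>0$, the law of $X_t$ is equivalent to Lebesgue measure.*

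**Lemma 2 (Adjoint equation).**
$$
d\nabla V_s=-(\nabla f_s+\nabla b_s\nabla V_s)\,ds+\sqrt\lambda\,\nabla^2V_s\,\sigma_s\,dW_s . \tag{2}
$$

### 2.2 Existing approaches and related work

**The path-wise reparameterization trick.** The proof of Domingo-Enrich et al. (2023) has five steps:

1. Derive the path-integral formula for $u^*$.
2. Use it, with the Markov property, to rewrite the cross term of an auxiliary loss.
3. Shift the uncontrolled process and apply Girsanov's theorem to the shift.
4. Differentiate in the shift, under both the expectation and a stochastic integral.
5. Change measure again to reach $X^v$.

For $M^*$, a separate variational calculation leads to a Fredholm equation of the first kind, whose unique solvability is stated without proof. Domingo-Enrich (2024) follows the same argument for $u^*$.

**Malliavin calculus.** Pidstrigach et al. (2025) recover a variant of the trick, with $M_t(T)=0$, from integration by parts on Wiener space. They also find the variance-optimal weight for a conditioned one-dimensional Brownian motion.

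**Martingale proofs of derivative formulas.** Our main device comes from the martingale approach to Bismut-type formulas (Elworthy and Li, 1994; Thalmaier, 1997; Driver and Thalmaier, 2001). There, the gradient of a solution of a parabolic equation is multiplied by a freely chosen finite-energy process, and the product rule is applied. Proposition 1 does this along the optimally controlled process. The cutoff in Appendix C.3 is in the manner of Thalmaier and Wang (1998). Noble et al. (2026) also use an Itô argument, to construct zero-mean control variates for bridge matching.

**Classical control theory.** Lemma 1 is the principle behind zero-variance importance sampling (see Nüsken and Richter, 2020, Theorem 2.2). Lemma 2 is the adjoint equation of the stochastic maximum principle (see Yong and Zhou, 1999), which Domingo-Enrich and Han (2026) relate to the Adjoint Matching loss. Completing a square with a Riccati equation is the standard method of linear-quadratic control (Kalman, 1960).

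## 3 Stochastic Optimal Control Matching

Let $\mathcal M$ be the set of jointly measurable families $M=(M_t)_{t\in[0,T]}$ such that
$$
M_t\in H^1([t,T];\mathbb R^{d\times d}),\qquad M_t(t)=\mathrm{Id}.
$$
Here $H^1$ means absolutely continuous with square-integrable derivative. This is the class in which Domingo-Enrich et al. (2023, Theorem 2) place $M^*$. It includes every differentiable $M_t$ for which the Itô integral below is defined.

The *matching vector field*, taken in a jointly measurable version, is
$$
\begin{aligned}
w_t=\sigma_t^\top\Big(&-\int_t^TM_t(s)\nabla f_s\,ds-M_t(T)\nabla g(X_T)\\
&+\int_t^T\big(M_t(s)\nabla b_s-\dot M_t(s)\big)\sigma_s^{-\top}\big(v_s\,ds+\sqrt\lambda\,dB_s\big)\Big).
\end{aligned}\tag{3}
$$

**Theorem 1 (SOCM loss; Domingo-Enrich et al., 2023).** *For every $v\in\mathcal U$, the loss*
$$
\mathcal L(u,M)=\mathbb E\Big[\frac\alpha T\int_0^T\|u(X_t,t)-w_t\|^2\,dt\Big]
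$$
*has a unique minimizer $(u^*,M^*)$ over Borel maps $u:\mathbb R^d\times[0,T]\to\mathbb R^d$ and $M\in\mathcal M$, and $u^*$ is the optimal control. Moreover, $u^*$ is the unique minimizer of $\mathcal L(\cdot,M)$ for each $M$ with $\mathcal L(\cdot,M)\not\equiv\infty$.*

As usual in $L^2$, uniqueness is up to Lebesgue-null sets. We outline the proof here and give it in full in Appendix C.

**Proof outline.** Everything rests on one identity.

**Proposition 1 (The matching vector field as a stochastic integral).** *For every $M\in\mathcal M$ and every $t$, almost surely*
$$
w_t=u^*(X_t,t)+\sqrt\lambda\,\sigma_t^\top\int_t^T\big(M_t(s)A_s-\dot M_t(s)\big)\sigma_s^{-\top}\,dW_s . \tag{4}
$$

The Itô isometry applies to (4) because
$$
\mathbb E_{\mathbb Q}\int_t^T\|A_s\|^2\,ds<\infty\qquad\text{for all }t>0. \tag{5}
$$
This is immediate if $A$ is bounded. It is a standard moment bound if $A$ grows polynomially and $p_0$ has compact support. We assume neither, and Appendix C.3 deduces (5) from the finiteness of the loss.

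The isometry gives the bias-variance decomposition
$$
\mathcal L(u,M)=\frac ZT\int_0^T\Big(\mathbb E_{\mathbb Q}\|u_t-u^*_t\|^2+\lambda\,J_t(\sigma_t^\top M_t)\Big)dt, \tag{6}
$$
where, for $m\in H^1([t,T];\mathbb R^{k\times d})$,
$$
J_t(m)=\mathbb E_{\mathbb Q}\int_t^T\big\|\big(\dot m(s)-m(s)A_s\big)\sigma_s^{-\top}\big\|^2\,ds .
$$
The claim about $u^*$ can be read off from (6). What remains is to minimize $J_t$, which is a deterministic linear-quadratic problem.

**Minimizing the variance of the matching vector field.** For almost every $s$, put
$$
\bar A_s=\mathbb E_{\mathbb Q}[A_s],\qquad C_s=\mathbb E_{\mathbb Q}\big[(A_s-\bar A_s)\,a_s^{-1}(A_s-\bar A_s)^\top\big].
$$

**Theorem 2 (Optimal reparameterization matrices).** *The Riccati equation*
$$
\dot K=KaK-\bar AK-K\bar A^\top-C,\qquad K_T=0, \tag{7}
$$
*has a symmetric, locally absolutely continuous solution on $(0,T]$. With $G=\bar A-Ka$, for all $t>0$ and all $m\in H^1([t,T];\mathbb R^{k\times d})$,*
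$$
J_t(m)=\operatorname{tr}\big(m(t)K_tm(t)^\top\big)+\int_t^T\big\|(\dot m-mG)\sigma^{-\top}\big\|^2\,ds . \tag{8}
$$
*Hence, subject to $M_t(t)=\mathrm{Id}$, the unique minimizer of $J_t(\sigma_t^\top M_t)$ is the solution $M_t^*$ of $\dot M_t^*=M_t^*G$.*

If $\bar A$ is continuous, then $M^*_t$ is continuously differentiable. By dominated convergence, this is so in both cases mentioned after (5).

## 4 Examples

Suppose that the optimal drift is affine in $x$. Then $A$ is deterministic, so $C=0$, $K=0$ and $G=A$. At $M=M^*$ the integrand in (4) vanishes, and $w_t=u^*(X_t,t)$ almost surely for every sampling control $v$. The minimal loss is therefore zero. This covers the three Ornstein–Uhlenbeck benchmarks of Domingo-Enrich et al. (2023).

As a check, take $b(x,t)=\Theta x$, $f=0$ and $g(x)=\langle\gamma,x\rangle$. Then $\nabla^2V=0$ and $M^*_t(s)=e^{\Theta^\top(s-t)}$. Substituting in (3) gives $w_t=-\sigma_t^\top e^{\Theta^\top(T-t)}\gamma$, which is the known optimal control.

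## 5 Conclusion

Under the measure defined by the importance weight, the SOCM target is the optimal control plus a stochastic integral. The reparameterization matrices enter only through the integrand. This explains why they do not bias the regression, and it reduces their optimization to a Riccati equation. The coefficients of that equation depend on $u^*$, so they would have to be estimated in an algorithm. We have not tested this numerically.

## Appendix A. Technical assumptions

We work in the setting of Domingo-Enrich et al. (2023), who adopt the assumptions of Nüsken and Richter (2020). We use only the following.

1. The functions $b,\sigma,f,g$ are $C^1$, the matrix $\sigma(t)$ is invertible, and $b$ grows at most linearly in $x$. The set $\mathcal U$ consists of the $C^1$ controls of at most linear growth.
2. The value function is a classical solution $V\in C^{2,1}(\mathbb R^d\times[0,T])$ of (1), and $u^*\in\mathcal U$. Nüsken and Richter assume more, namely $V\in C_b^{2,1}$.
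3. $Z<\infty$ and $\mathcal L(u^*,\mathrm{Id})<\infty$.

Item 3 is implicit in the original theorem, which takes the loss to be real-valued. Indeed, $Z\le2\mathcal L(u^*,\mathrm{Id})+2\mathcal L(u^*+e,\mathrm{Id})$ for any unit vector $e$. No growth condition is placed on $\nabla b$, $\nabla f$ or $\nabla^2V$.

Since $\int_0^s\sigma\,dB=\sigma_sB_s-\int_0^s\dot\sigma B\,dr$, linear growth and Grönwall's inequality give a constant $c$ with
$$
\|X_s\|\le c\Big(1+\|X_0\|+\sup_{r\le s}\|B_r\|\Big). \tag{9}
$$

## Appendix B. Proofs of Section 2

**Proof of Lemma 1.** By Itô's formula and (1),
$$
dV_s=\big(\tfrac12\|u^*_s\|^2-\langle u_s^*,v_s\rangle-f_s\big)\,ds-\sqrt\lambda\,\langle u_s^*,dB_s\rangle .
$$
Integrate this and substitute for $g(X_T)=V_T$ in $\alpha$. With $\theta=\lambda^{-1/2}(u^*-v)$, we get
$$
\alpha=e^{-V(X_0,0)/\lambda}\,\mathcal E_T,\qquad \mathcal E_s=\exp\Big(\int_0^s\langle\theta_r,dB_r\rangle-\frac12\int_0^s\|\theta_r\|^2dr\Big).
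$$
Beneš's criterion says that $\mathcal E$ is a martingale whenever $\theta$ is a progressively measurable functional of $B$ with $\|\theta_s\|\le c(1+\sup_{r\le s}\|B_r\|)$ (Karatzas and Shreve, 1991, Corollary 3.5.16). By (9), it applies conditionally on $\mathcal F_0$. Girsanov's theorem then makes $W$ a Brownian motion under $\mathcal E_T\,d\mathbb P$. A further $\mathcal F_0$-measurable weight preserves this property, so $W$ is a Brownian motion under $\mathbb Q$. The equation for $X$ follows by substitution.

The same argument with $\theta=-\lambda^{-1/2}(\sigma^{-1}b+v)$ gives an equivalent measure under which $X$ has no drift. Under that measure, $X_t$ is $X_0$ plus an independent nondegenerate Gaussian, so it has a positive density. ∎

**Proof of Lemma 2.** Write (1) as $\partial_tV+\frac\lambda2\operatorname{tr}(a\nabla^2V)=-h$. The function $h$ has the continuous gradient
$$
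\nabla h=\nabla f+\nabla b\,\nabla V+(\nabla^2V)\beta .
$$
Let a superscript $\varepsilon$ denote mollification in $x$ by a compactly supported kernel. Since $a$ does not depend on $x$, the pair $(V^\varepsilon,h^\varepsilon)$ satisfies the same linear equation. Differentiating it in $x$ and applying Itô's formula gives
$$
d\nabla V_s^\varepsilon=\big(\nabla^2V^\varepsilon_s\,\beta_s-\nabla h^\varepsilon_s\big)\,ds+\sqrt\lambda\,\nabla^2V^\varepsilon_s\,\sigma_s\,dW_s .
$$
As $\varepsilon\to0$, the functions $\nabla V^\varepsilon$, $\nabla^2V^\varepsilon$ and $\nabla h^\varepsilon$ converge locally uniformly, hence uniformly along each path. The integrals therefore converge in probability, and the limit is (2). ∎

## Appendix C. Proofs of Section 3

### C.1 Proof of Proposition 1 and Theorem 1

**Proof of Proposition 1.** Fix $t$, write $M=M_t(s)$ and $D=M\nabla b-\dot M$, and omit the subscript $s$. The product rule and (2) give
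$$
d(M\nabla V)=-(M\nabla f+D\nabla V)\,ds+\sqrt\lambda\,M(\nabla^2V)\sigma\,dW .
$$
The definitions of $W$ and $u^*$ give
$$
\sigma^{-\top}\big(v\,ds+\sqrt\lambda\,dB\big)=-\nabla V\,ds+\sqrt\lambda\,\sigma^{-\top}dW .
$$
Since $\sigma=a\sigma^{-\top}$ and $D-M(\nabla^2V)a=MA-\dot M$, these combine to
$$
-M\nabla f\,ds+D\sigma^{-\top}\big(v\,ds+\sqrt\lambda\,dB\big)=d(M\nabla V)+\sqrt\lambda\,(MA-\dot M)\sigma^{-\top}dW .
$$
The left side is what is integrated in (3). On the right,
$$
\int_t^Td(M\nabla V)=M_t(T)\nabla g(X_T)-\nabla V_t .
$$
The first term cancels the terminal term of (3). The second contributes $-\sigma_t^\top\nabla V_t=u_t^*$. ∎

**Proof of Theorem 1.** By the definition of $\mathbb Q$,
$$
\mathcal L(u,M)=\frac ZT\int_0^T\mathbb E_{\mathbb Q}\|u_t-w_t\|^2\,dt .
$$
Let $t>0$. By (4), (5) and the Itô isometry, $w_t-u_t^*$ has finite second moment $\lambda J_t(\sigma_t^\top M_t)$ and has conditional mean zero given $\mathcal F_t$. Since $u_t-u^*_t$ is $\mathcal F_t$-measurable, (6) follows, as an identity in $[0,\infty]$.

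The first term of (6) depends only on $u$ and is nonnegative. By Lemma 1, its integral vanishes exactly when $u=u^*$ Lebesgue-almost everywhere. This proves the claim for fixed $M$.

The second term depends only on $M$. By Theorem 2, for each $t>0$ it is uniquely minimized by
$$
M^*_t(s)=\Phi_t^{-1}\Phi_s,\qquad\text{where }\dot\Phi=\Phi G,\quad \Phi_T=\mathrm{Id}.
$$
This is jointly continuous in $(t,s)$, and $M^*_t\in H^1$ because $G\in L^2([t,T])$. Setting $M_0^*=\mathrm{Id}$, we obtain $M^*\in\mathcal M$, and $(u^*,M^*)$ minimizes $\mathcal L$. The minimum is finite, being at most $\mathcal L(u^*,\mathrm{Id})$. Hence any minimizer has $u=u^*$ almost everywhere and $M_t=M^*_t$ for almost every $t$. ∎

### C.2 Proof of Theorem 2

By (5), $\bar A\in L^2([t,T])$ and $C\in L^1([t,T])$ for every $t>0$. Carathéodory's existence theorem, applied in the space of symmetric matrices, gives a maximal solution of (7) on some interval $(t_0,T]\subseteq(0,T]$. If $t_0>0$, this solution is unbounded.

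Take $t>t_0$ and put $\xi=\dot m-m\bar A$. Splitting $A$ into its mean and its fluctuation, and then using (7), we have for almost every $s$
$$
\begin{aligned}
\mathbb E_{\mathbb Q}\big\|(\dot m-mA)\sigma^{-\top}\big\|^2&=\|\xi\sigma^{-\top}\|^2+\operatorname{tr}(mCm^\top),\\
\tfrac{d}{ds}\operatorname{tr}(mKm^\top)&=2\operatorname{tr}(\xi Km^\top)+\|mK\sigma\|^2-\operatorname{tr}(mCm^\top).
\end{aligned}
$$
The right sides add up to
$$
\|\xi\sigma^{-\top}+mK\sigma\|^2=\|(\dot m-mG)\sigma^{-\top}\|^2 .
$$
Integrating over $[t,T]$ proves (8) for $t>t_0$.

Now apply (8) to row vectors $m$. Solutions of $\dot m=mG$ show that $K_t\succeq0$. Constant unit vectors show that
$$
mK_tm^\top\le J_t(m)\le\mathbb E_{\mathbb Q}\int_{t_0}^T\|A_s\sigma_s^{-\top}\|^2\,ds .
$$
If $t_0>0$, then $K$ is bounded by (5), a contradiction. So $t_0=0$.

Finally, take $m=\sigma_t^\top M_t$. The first term of (8) does not depend on $M_t$. Since $\sigma$ is invertible, the second vanishes exactly when $\dot M_t=M_tG$. ∎

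### C.3 Proof of (5) without growth conditions

This subsection is not needed in the two cases mentioned after (5). All expectations are under $\mathbb Q$.

Let $N_s=\int_0^sA_r\sigma_r^{-\top}dW_r$. By Proposition 1 with $M=\mathrm{Id}$, the assumption $\mathcal L(u^*,\mathrm{Id})<\infty$ gives
$$
\int_0^T\mathbb E\|N_T-N_s\|^2\,ds<\infty . \tag{10}
$$
In particular, the set $S=\{s\in[0,T]:N_T-N_s\in L^2\}$ has full measure.

*An absolutely continuous bound for $X$.* For $e\in\{\pm e_1,\dots,\pm e_d\}$, let $R^e$ be the three-dimensional Bessel process
$$
dR^e_s=ds/R^e_s-\langle e,dW_s\rangle,\qquad R_0^e=1 .
$$
It is adapted and positive, and has the law of the norm of a Brownian motion in $\mathbb R^3$ started at a unit vector (Revuz and Yor, 1999, §VI.3 and §XI.1). Since $\|y\|^{-2}$ is locally integrable in $\mathbb R^3$, we have $\sup_s\mathbb E(R_s^e)^{-2}<\infty$. Thus $\rho=\sum_e1/R^e$ lies in $L^2(ds\otimes\mathbb Q)$.

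Positivity of $R^e$ gives $\langle e,W_s\rangle\le1+\int_0^s\rho_r\,dr$. By Lemma 1, the bound (9) also holds with $W$ in place of $B$. Hence, for a constant $c'$,
$$
\|X_s\|\le c'Y_s,\qquad Y_s=1+\|X_0\|+\int_0^s\rho_r\,dr .
$$

*Cutting off.* Let $\chi^n=(1-Y/n)^+$. Then $\chi^nA\sigma^{-\top}$ is bounded, $|\dot\chi^n|\le\rho/n$, and $\chi^n\uparrow1$. For $s\in S$, integration by parts gives
$$
\int_s^T\chi_r^n\,dN_r=\chi^n_s\,(N_T-N_s)+\int_s^T\dot\chi^n_r\,(N_T-N_r)\,dr .
$$
The left side has conditional mean zero given $\mathcal F_s$. The right side tends to $N_T-N_s$ in $L^1$, by dominated convergence for the first term and by Cauchy–Schwarz and (10) for the second. Therefore $\mathbb E[N_T-N_s\mid\mathcal F_s]=0$.

It follows that $N_s-N_t=\mathbb E[N_T-N_t\mid\mathcal F_s]$ for all $t\le s$ in $S$. Since $S$ is dense and $N$ is continuous, Doob's inequality gives $\sup_{s\in[t,T]}\|N_s-N_t\|\in L^2$ for $t\in S$. The Burkholder–Davis–Gundy inequality then yields
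$$
\mathbb E\int_t^T\|A_s\sigma_s^{-\top}\|^2\,ds<\infty .
$$
As $\sigma$ is bounded and $S$ contains arbitrarily small times, (5) follows. ∎
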